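# The critical weight in the Bahadur–Kiefer representation for short-memory linear processes

Claude

*Autonomous unpublished manuscript*

We determine how much weight the Bahadur–Kiefer process of a linear process needs in order to attain the i.i.d. rate on all of $(0,1)$. For innovations with a moment of order $\alpha$ and coefficients in $\ell^p$, $p\le\min(1,\alpha/2)$, the critical exponent of the weight $(y(1-y))^\nu$ is $-\frac14+\frac{(4p-\alpha)_+}{2\alpha^2}$. In particular, for summable coefficients the unweighted Csörgő–Révész theorem holds under $2+\delta$ moments and can fail under two.

*Keywords:* Bahadur–Kiefer representation; Csörgő–Révész conditions; intermediate quantiles; linear processes; weighted approximation

## 1. Introduction

Let $\{\epsilon_i,i\in\mathbb Z\}$ be i.i.d. and let
$$X_i=\sum_{k=0}^\infty c_k\epsilon_{i-k},\qquad c_0=1 .$$
Write $F,f,Q$ for the distribution function, density and quantile function of $X_1$, and put $h=f\circ Q$. Let $F_n$ and $Q_n$ be the empirical distribution and quantile functions of $X_1,\dots,X_n$, with uniform versions $E_n=F_n\circ Q$ and $U_n=F\circ Q_n$. The *Bahadur–Kiefer process* is $R_n=hq_n-\alpha_n$, where
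$$q_n(y)=n^{1/2}(Q(y)-Q_n(y)),\qquad \alpha_n(y)=n^{1/2}(E_n(y)-y).$$
We ask for which real $\nu$ one has
$$\|R_n\|_\nu:=\sup_{0<y<1}(y(1-y))^\nu|R_n(y)|=O_{a.s.}(b_n),\qquad b_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.\tag{1}$$

For independent observations, the representation goes back to Bahadur [1], and Kiefer [14] showed that $b_n$ is its exact uniform order. Csörgő and Révész [6] obtained (1) with $\nu=0$ under the conditions now named after them. For weighted and intermediate quantiles of i.i.d. samples, see [8, 11].

For linear processes, Hesse [12] and Wu [18] treated quantiles bounded away from $0$ and $1$. Kulik [15] reached the whole interval. He assumed finite variance, smooth innovations, $\sum_{k\ge i}c_k^2=O(i^{-4-\delta})$, and regular variation of $h$ at the endpoints with indices $\gamma_1,\gamma_2\ge1$. With $\gamma=\min(\gamma_1,\gamma_2)$, his theorem gives (1) for
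$$\nu>\max(2\gamma,3\gamma-2)\ge2 .$$
Positive weights also appear in the long-memory theory of Csörgő and Kulik [5]. Representations at a single high level, for tail dependent series, are given in [19]. None of these results tells whether short memory calls for any weight, and we know of no improvement on the exponent in [15].

We show that the critical exponent, over processes with $\mathrm E|\epsilon|^\alpha<\infty$ and $(c_k)\in\ell^p$, is
$$\nu^*=\nu^*(\alpha,p)=-\frac14+\frac{(4p-\alpha)_+}{2\alpha^2}.$$
In the setting of [15] it equals $-1/4$, so the weight may even be unbounded.

The formula has a simple heuristic explanation. Suppose the tails have index $\alpha$. At $y=k/n$, the quantity $n^{1/2}R_n(y)$ is essentially a centered count in a window that holds about $k^{1/2}$ observations and has length $(n/k)^{1/\alpha}k^{-1/2}$. Independent points give fluctuations of size $k^{1/4}$, which corresponds to $\nu=-1/4$. However, $\ell^p$ allows about $k^{p/\alpha}$ coefficients *equal* to $k^{-1/\alpha}$. Through them, the largest innovation places $k^{p/\alpha}$ observations at this level, within bounded distance of each other. This cluster fits into one window once $k\le n^{2/(\alpha+2)}$. Solving $(k/n)^\nu k^{p/\alpha}=n^{1/4}$ at that rank gives the second term of $\nu^*$.

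The upper bound, Theorem 2.1, uses the martingale projections of [18] and Cuny's maximal inequality [7]. The additional ingredient is a bound on the projections that is local both in the level and in the length of the window. Theorem 2.2 shows that $\nu^*$ is sharp. Theorem 2.3 shows that the rank $n^{2/(\alpha+2)}$ is already visible for finite moving averages.

The letter $C$ denotes constants that may change from line to line. The number $\eta>0$ is small and $C$ may depend on it. In an exponent, $O(\eta)$ is a positive multiple of $\eta$ with a factor independent of $\eta$. We identify distribution functions with measures. For an interval $I$ of length $|I|$, put $w_I=\min(1,|I|)$. Finally,
$$d_n(y)=\Big(\frac{\log\log n}{n}\Big)^{1/2}y^{1/2-\eta},\qquad \delta_n=n^{-1+3\eta},\qquad H_n(y)=n\big(E_n(y)+U_n(y)-2y\big).$$

## 2. Results

Let $\alpha>0$ and $0<p\le\min(1,\alpha/2)$. We assume
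$$\mathrm E|\epsilon|^\alpha<\infty,\qquad\sum_k|c_k|^p<\infty,\tag{2}$$
and that $\epsilon$ has a density with
$$\sup_x\big(f_\epsilon(x)+|f_\epsilon'(x)|+|f_\epsilon''(x)|\big)<\infty.\tag{3}$$
For the largest allowed $p$, (2) is the short-memory condition of [18]. On the marginal law we impose the following.

- **(C1)** $h>0$ on $(0,1)$ and $\sup_y y(1-y)|f'(Q(y))|/h^2(y)<\infty$.
- **(C2)** $h$ is monotone near $0$ and near $1$.
- **(C3)** As $y\downarrow0$, the ratios $\log h(y)/\log y$ and $\log h(1-y)/\log y$ have finite limits $\gamma_1$ and $\gamma_2$.

Conditions (C1) and (C2) are those of Csörgő and Révész; the bound in (C1) is also used in the proof in [15]. Condition (C3) is weaker than regular variation. Let $\mathcal L(\alpha,p)$ be the class of linear processes satisfying (2), (3) and (C1)–(C3).

**Theorem 2.1.** *Every process in $\mathcal L(\alpha,p)$ satisfies (1) for every $\nu>\nu^*(\alpha,p)$.*

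**Theorem 2.2.** (i) *If $\nu<-1/4$, then $\|R_n\|_\nu/b_n\to\infty$ almost surely for every process in $\mathcal L(\alpha,p)$.*

(ii) *Let $\alpha\le4p$. There is a process in $\mathcal L(\alpha,p)$, with $0\le c_k=O(k^{-1/p})$ and $h$ regularly varying at both endpoints, for which $\|R_n\|_\nu/b_n$ is unbounded in probability for every $\nu<\nu^*$. If $\alpha>1$, this holds for $\nu=\nu^*$ as well.*

By Hölder's inequality on dyadic blocks, the coefficient condition of [15] implies $\sum|c_k|^{1/2}<\infty$. Hence $\nu^*=-1/4$ there.

For merely summable coefficients, $\nu^*(\alpha,1)$ equals $-1/4$ if $\alpha\ge4$, is negative if $\alpha>2$, and vanishes at $\alpha=2$. Thus (1) holds throughout $\mathcal L(2,1)$ **if and only if** $\nu>0$.

**Theorem 2.3.** *Let $c_k=0$ for $k>m$, and assume (3) and (C1). Let $f_\epsilon$ be symmetric and regularly varying at infinity with index $-\beta-1$, where $\beta>0$. Suppose that $y_n\to0$, that $k_n=ny_n\to\infty$, and that $\ell_n=|Q(y_n)|/\sqrt{k_n}$ tends to $0$ or to $\infty$. Then*
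$$n^{1/2}k_n^{-1/4}R_n(y_n)\xrightarrow{d}(\vartheta\sigma|Z_1|)^{1/2}Z_2 ,$$
*where $Z_1,Z_2$ are independent standard normal variables and*
$$\sigma^2=\frac{\sum_{i,j:\,c_ic_j>0}(|c_i|\wedge|c_j|)^\beta}{\sum_i|c_i|^\beta},\qquad
\vartheta=\begin{cases}1,&\ell_n\to0,\\ \sum_{i,j:\,c_i=c_j}|c_i|^\beta\big/\sum_i|c_i|^\beta,&\ell_n\to\infty.\end{cases}$$

For example, take $m+1$ equal coefficients and Student $t_\beta$ innovations. The limit is multiplied by $\sqrt{m+1}$ when $k_n$ passes below $n^{2/(\beta+2)}$.

## 3. Proof of Theorem 2.1

Almost surely the sample has no ties, and $E_n$ and $Q_n$ have no common jump. So the conventions at jump points do not affect $\|R_n\|_\nu$, and by reflection it suffices to treat $y\le1/2$.

Let $\mathcal F_i=\sigma(\epsilon_t,t\le i)$. For $j\ge0$ define
$$F_{n,j}(I)=\frac1n\sum_{i=1}^nP(X_i\in I\mid\mathcal F_{i-j}),\qquad D_{i,j}(I)=P(X_i\in I\mid\mathcal F_{i-j})-P(X_i\in I\mid\mathcal F_{i-j-1}),$$
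and $S_{n,j}=\sum_{i=1}^nD_{i,j}$. Then $F_{n,0}=F_n$, each $S_{n,j}$ is a martingale in $n$, and reverse martingale convergence gives
$$n(F_{n,j}-F)=\sum_{l\ge j}S_{n,l}.\tag{4}$$

We first bound the $D_{i,j}$ in the tail (Section 3.1). This yields a weighted law of the iterated logarithm for all the $F_{n,j}$ at once (Section 3.2). That law in turn controls the conditional variances of the increments of $F_n$ (Section 3.3).

We use Freedman's inequality [9] in the following form. If $\Delta_t$ are martingale differences with total predictable variation $V$, then
$$P\Big(\sup_m\Big|\sum_{t\le m}\Delta_t\Big|>\sqrt{2vz}+bz,\ V\le v,\ \sup_t|\Delta_t|\le b\Big)\le2e^{-z}.\tag{5}$$
To obtain this form, apply the inequality to the supermartingale differences $(\pm\Delta_t)\wedge b$.

### 3.1. Projections in the tail

Write $\gamma=\gamma_1$. By (C3),
$$h(y)\le Cy^{\gamma-\eta}\quad(0<y<1),\qquad h(y)\ge C^{-1}y^{\gamma+\eta}\quad(0<y\le3/4).\tag{6}$$
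Since $f'$ is bounded, $f^2\le CF$, and so $\gamma\ge1/2$.

Now integrate $Q'=1/h$. If $\gamma\le1$, then $|Q(y)|\le Cy^{-\eta}$ near $0$, so the negative part of $X_1$ has all moments. If $\gamma>1$, then with $\beta=1/(\gamma-1)$,
$$F(-x)=x^{-\beta+o(1)},\qquad f(-x)=x^{-\beta-1+o(1)}\qquad(x\to\infty).\tag{7}$$
Here $\beta\ge\alpha$, because (2) implies $\mathrm E|X_1|^\alpha<\infty$. In all cases $\gamma\le1+1/\alpha$.

For $0<s\le\alpha$, let $\pi_j$ be the law of $c_j\epsilon$ and put
$$\kappa_j(du)=\big(|c_j|^s+\min(1,|u|^s)\big)\,\pi_j(du).$$

**Lemma 3.1.** *Let $\mu'$ be any probability measure and $\mu=\mu'*\pi_j$. For $y\le3/4$ and any interval $I\subset(-\infty,Q(y)]$,*
$$(\mu'*\kappa_j)(I)\le C|c_j|^sy^{-O(\eta)}\Big\{\sup_J\mu(J)+\min\big(y,(1+|I|)h(y)\big)\Big\}.$$
*The supremum is over intervals with $|J|\le|I|+C$ and $F(\sup J)\le Cy^{1-\eta}$. The constants do not depend on $j,\mu',y,I$.*

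**Proof.** Assume $c_j\ne0$, and call the intervals in the supremum admissible. Choose $a_0$ with $P(|\epsilon|\le a_0)\ge1/2$. Let $J_u$ be $I-u$ enlarged by $a_0|c_j|$ on each side. Then $\mu'(I-u)\le2\mu(J_u)$, and $\kappa_j(\mathbb R)\le C|c_j|^s$. Hence, in
$$(\mu'*\kappa_j)(I)=\int\mu'(I-u)\,\kappa_j(du),$$
the $u$ for which $J_u$ is admissible contribute no more than is claimed. This settles the case of $y$ bounded away from $0$, so let $y$ be small.

Let $c^*$ be the first coefficient having the sign of $c_j$; it takes at most two values. Since $X_1$ is the sum of $c^*\epsilon$ and an independent variable,
$$P(c^*\epsilon\in J)\le2F(J^+),\tag{8}$$
where $J^+$ is the interval $J$ enlarged by a constant.

Suppose $\gamma\le1$. If $u>a_0|c_j|y^{-\eta}$, then $J_u$ is admissible. The range $|u|\le a_0|c_j|y^{-\eta}$ contributes at most $C|c_j|^sy^{-s\eta}\mu(I)$. By (8), the negative part of $c^*\epsilon$ has all moments. The remaining range therefore has $\kappa_j$-mass at most $C|c_j|^sy^2$, and $y^2\le C\min(y,h(y))$.

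Suppose $\gamma>1$, and put $x=-Q(y)/2$. By (7), $J_u$ is admissible for $u>-x$. Let $\beta'=\max(\alpha,\beta-\eta)$. Markov's inequality and (7) give $F(-v)\le Cv^{-\beta'}$. By (C2), for large $v$,
$$f(-v)\le2F(-v/2)/v\le Cv^{-\beta'-1}.$$
Rescaling (8), we obtain for intervals $J\subset(-\infty,-x]$
$$\kappa_j(J)\le C\pi_j(J)\le C|c_j|^{\beta'}\min\big(x^{-\beta'},(1+|J|)x^{-\beta'-1}\big).$$
Take $J=(I-z)\cap(-\infty,-x]$ and integrate with respect to $\mu'(dz)$. Since $\beta'\ge s$, the claim follows from (7). $\square$

Part (b) of the next lemma is akin to the tail adversarial stability used in [2, 19], with an extra gain for short intervals.

**Lemma 3.2.** *Let $j\ge1$, $2\le r\le\alpha/p$ and $s=pr$.*

(a) *There is a random probability measure $\mu'$ with $\mu'*\pi_j=F_{n,j+1}$ such that*
$$\sum_{i=1}^n\mathrm E\big(|D_{i,j}(I)|^r\mid\mathcal F_{i-j-1}\big)\le Cn\,w_I^{r-1}(\mu'*\kappa_j)(I).$$

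(b) *For $y\le3/4$ and any family of disjoint intervals $I\subset(-\infty,Q(y)]$ with $w_I\le w$,*
$$\sum_I\mathrm E|D_{0,j}(I)|^r\le C|c_j|^{pr}w^{r-1}y^{1-\eta}.$$

(c) $|D_{i,j}(I)|\le Cw_I|c_j|^p(1+|\epsilon_{i-j}|^p)$.

**Proof.** Let $g(z)=P(\epsilon+z\in I)$. By (3), $g+|g'|+|g''|\le Cw_I$. As $g\ge0$, Glaeser's inequality [10] gives $(g')^2\le2\|g''\|_\infty\,g$. So $\sqrt g$ is bounded by $C\sqrt{w_I}$ and has Lipschitz constant $C\sqrt{w_I}$. With $a=\min(1,|z-z'|)$, we get
$$|g(z)-g(z')|\le Cw_Ia,\qquad|g(z)-g(z')|^2\le Cw_Ia^2\big(g(z)+g(z')\big).\tag{9}$$

Let $Z=X_i-\epsilon_i$, and let $Z^*$ be $Z$ with $\epsilon_{i-j}$ replaced by an independent copy. Then $D_{i,j}(I)=\mathrm E(g(Z)-g(Z^*)\mid\mathcal F_{i-j})$. The first bound in (9) gives (c).

Since $s\le r$, the two bounds together give
$$|g(Z)-g(Z^*)|^r\le Cw_I^{r-1}\min(1,|Z-Z^*|^s)\big(g(Z)+g(Z^*)\big).$$
The pair $(Z,Z^*)$ is exchangeable given $\mathcal F_{i-j-1}$. Applying Jensen's inequality and integrating out the copy, we find
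$$\mathrm E\big(|D_{i,j}(I)|^r\mid\mathcal F_{i-j-1}\big)\le Cw_I^{r-1}\,\mathrm E\Big(\big(|c_j|^s+\min(1,|c_j\epsilon_{i-j}|^s)\big)1_{\{X_i\in I\}}\Bigm|\mathcal F_{i-j-1}\Big).$$
This is (a), with $\mu'$ the average over $i$ of the conditional laws of $X_i-c_j\epsilon_{i-j}$ given $\mathcal F_{i-j-1}$.

For (b), take expectations and sum over $I$. Then apply Lemma 3.1 to $(-\infty,Q(y)]$, with $\mu=F$ and a smaller $\eta$. $\square$

### 3.2. A weighted law of the iterated logarithm

Uniformly in $y\ge\delta_n/2$, we have $d_n(y)=o(y)$ and $nd_n(y)\ge C^{-1}n^\eta$.

**Proposition 3.3.** *There is an almost surely finite $\Lambda$ such that*
$$|F_{n,j}(Q(y))-y|\le\Lambda d_n(y)\qquad(n\ge16,\ j\ge1,\ 0<y<1).\tag{10}$$
*Moreover, $|E_n(y)-y|=O_{a.s.}(d_n(y))$ uniformly in $\delta_n/2\le y\le1-\delta_n/2$.*

**Proof.** By reflection, consider $y\le1/2$. For $m\ge1$ and $l\ge0$, let $\mathcal D_{m,l}$ be the partition of $(Q(2^{-m-1}),Q(2^{-m})]$ into $2^l$ intervals of equal $F$-measure. For an atomless signed measure $G$ carried by $\{0<F<1\}$, define the Hilbert seminorm
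$$\|G\|^2=\sum_{m,l}2^{m(1-2\eta)}(l+1)^2\sum_{I\in\mathcal D_{m,l}}G(I)^2 .$$
Up to a null set, $(-\infty,Q(y)]$ is a disjoint union of at most one interval from each $\mathcal D_{m,l}$ with $2^{-m}<2y$. By Cauchy–Schwarz,
$$|G((-\infty,Q(y)])|\le Cy^{1/2-\eta}\|G\|.$$

By (6), $w_I\le C\min(1,2^{\gamma m-l})$ on $\mathcal D_{m,l}$. Lemma 3.2(b) with $r=2$ gives
$$\mathrm E\|D_{0,j}\|^2\le C|c_j|^{2p}\sum_mm^32^{-m\eta}\le C|c_j|^{2p}.$$
Cuny [7, Theorem 2.3 and Remark 2.4] proved that stationary martingale differences $\xi_i$ in a separable Hilbert space satisfy
$$\mathrm E\sup_{n\ge16}\frac{\|\xi_1+\dots+\xi_n\|}{\sqrt{n\log\log n}}\le C(\mathrm E\|\xi_1\|^2)^{1/2},$$
with a universal constant. Therefore $\sum_{j\ge1}\sup_{n\ge16}\|S_{n,j}\|/\sqrt{n\log\log n}$ is integrable, and (10) follows from (4).

It remains to treat $S_{n,0}$. Let $N$ be a power of two and let $2^{-m}\ge\delta_N/2$. Let $l_m$ be the least $l$ with $2^{-m-l}\le d_N(2^{-m})$, so that $m+l_m\le C\log N$. Consider the intervals $I\in\mathcal D_{m,l}$, $l\le l_m$, together with $(-\infty,Q(2^{-m-1})]$, which we count at level $l=0$.

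On $\{\Lambda\le C_0\}$, the predictable variation of $S_{N,0}(I)$ is at most $NF_{N,1}(I)\le CN2^{-m-l}$. Apply (5) with $b=1$ and $z=2(m+l+\log\log N)$. The exceptional probabilities add up to $O((\log N)^{-2})$, which is summable over powers of two.

Now sum over $l$, and let $C_0$ run through the integers. Almost surely, at every endpoint $x$ of $\mathcal D_{m,l_m}$,
$$\max_{n\le N}|S_{n,0}((-\infty,x])|=O\Big(\sqrt{N2^{-m}(m+\log\log N)}+\log^2N\Big)=O\big(Nd_N(2^{-m})\big).$$
For $N/2<n\le N$, add (10) with $j=1$, and use the monotonicity of $E_n$ between endpoints. $\square$

By inversion, uniformly in $\delta_n\le y\le1/2$,
$$|U_n(y)-y|=O_{a.s.}(d_n(y))=o_{a.s.}(y).\tag{11}$$
By (C1), $h(y)|Q''(v)|\le C/y$ for $|v-y|\le y/2$. Also $nd_n^2(y)/y=O(n^{3\eta})$. So Taylor's formula gives, on the same range,
$$n^{1/2}R_n(y)=-H_n(y)+O_{a.s.}(n^{3\eta}).\tag{12}$$

### 3.3. Controlling increments

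Fix $\nu>\nu^*$ and an integer $C_0$. For $N$ a power of two and $y=2^{-m}\in[\delta_N,1/2]$, let $\mathcal I(N,y)$ consist of the intervals $(Q(v),Q(v')]$ with
$$v,v'\in N^{-1}\mathbb Z,\qquad y/4\le v<v'\le3y/2,\qquad v'-v\le C_0d_N(y).$$
Put
$$B(N,y)=\sum_{j\ge1}\max_{1\le i\le N}\ \max_{I\in\mathcal I(N,y)}|D_{i,j}(I)|.$$
The second term of $\nu^*$ enters only through the next lemma.

**Lemma 3.4.** *If $\eta$ is small, then almost surely $y^\nu B(N,y)\le N^{1/4-\eta}$ for all large $N$ and all $y$ as above.*

**Proof.** Write $y=N^{-u}$, $u_0=\alpha/(\alpha+2)$ and $r=\alpha/p\ge2$. By (6) and $\gamma\le1+1/\alpha$, every $I\in\mathcal I(N,y)$ satisfies
$$w_I\le CN^{O(\eta)}w,\qquad w=N^{-(1-u/u_0)_+/2}.$$
Each such $I$ is a disjoint union of $O(\log N)$ members $J$ of $\mathcal I(N,y)$ that are $Q$-images of dyadic intervals. These $J$ fall into $O(\log N)$ families of disjoint intervals, and
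$$\mathrm E\max_{i,J}|D_{i,j}(J)|\le\Big(N\sum_J\mathrm E|D_{0,j}(J)|^r\Big)^{1/r}.$$
Use Lemma 3.2(b) here. Alternatively, use Lemma 3.2(c) and $\mathrm E\max_{1\le i\le N}|\epsilon_i|^p\le CN^{1/r}$. Summing over $j$, we obtain
$$\mathrm EB(N,y)\le CN^{O(\eta)}\min\big((Ny)^{1/r}w^{1-1/r},\,N^{1/r}w\big).$$
Thus $y^\nu\mathrm EB(N,y)\le CN^{\min(e_1(u),e_2(u))+O(\eta)}$, where
$$e_1(u)=-\nu u+\frac{1-u}r-\frac{r-1}{2r}\Big(1-\frac u{u_0}\Big)_+,\qquad e_2(u)=-\nu u+\frac1r-\frac12\Big(1-\frac u{u_0}\Big)_+.$$

The function $e_1$ is linear on $[0,u_0]$ and on $[u_0,1]$, and
$$e_1(0)=\frac3{2r}-\frac12\le\frac14,\qquad e_1(u_0)=\frac{2p/\alpha-\alpha\nu}{\alpha+2}<\frac14,\qquad e_1(1)=-\nu<\frac14 .$$
The two strict inequalities together say exactly that $\nu>\nu^*$. Since $e_2(0)\le0$, the continuous function $\min(e_1,e_2)$ has maximum less than $1/4$ on $[0,1]$. There are $O(\log N)$ values of $y$, so Markov's inequality and the Borel–Cantelli lemma finish the proof. $\square$

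**Proposition 3.5.** *Let $\eta$ be small and let $N$ be the least power of two with $N\ge n$. Uniformly in $y=2^{-m}\in[\delta_N,1/2]$ and $I\in\mathcal I(N,y)$,*
$$y^\nu n^{1/2}|F_n(I)-F(I)|=O_{a.s.}(b_n).$$

**Proof.** By (4), $n(F_n(I)-F(I))=\sum_{t\le n}\Delta_t$, where
$$\Delta_t=\sum_{j\ge0:\ 1\le t+j\le n}D_{t+j,j}(I).$$
These are martingale differences for $(\mathcal F_t)$, and $|\Delta_t|\le1+B(N,y)$. By Minkowski's inequality, their predictable variation $V$ satisfies
$$V^{1/2}\le\sum_{j\ge0}V_j^{1/2},\qquad V_j=\sum_{i=1}^n\mathrm E\big(D_{i,j}(I)^2\mid\mathcal F_{i-j-1}\big).$$

By (10), $V_0\le nF_{n,1}(I)\le C(1+\Lambda)nd_n(y)$. For $j\ge1$, apply Lemma 3.2(a) with $r=2$, and then Lemma 3.1 at level $3y/2$. By (6) and (10), every admissible $J$ has
$$F_{n,j+1}(J)\le Cy^{-O(\eta)}\big\{(1+|I|)h(y)+\Lambda d_n(y)\big\}.$$
Furthermore, $w_I(1+|I|)h(y)\le2|I|h(y)\le Cy^{-2\eta}d_n(y)$. Hence
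$$V_j\le C(1+\Lambda)|c_j|^{2p}y^{-O(\eta)}nd_n(y),$$
and by (2),
$$V\le C(1+\Lambda)\,y^{1/2-O(\eta)}(n\log\log n)^{1/2}.$$

Apply (5) on each event $\{\Lambda\le C_1\}$, $C_1\in\mathbb N$, with $b=1+y^{-\nu}N^{1/4-\eta}$ and $z=4\log n$. There are $O(n^2\log n)$ pairs $(y,I)$, so the exceptional probabilities are summable in $n$. Together with Lemma 3.4, this gives
$$y^\nu n|F_n(I)-F(I)|=O_{a.s.}\big(y^{\nu+1/4-O(\eta)}n^{1/2}b_n+(y^\nu+n^{1/4-\eta})\log n\big).$$
Since $\nu>-1/4$ and $y\ge1/N$, the right side is $O_{a.s.}(n^{1/2}b_n)$ for small $\eta$. $\square$

### 3.4. Conclusion of the proof of Theorem 2.1

First let $\delta_n\le y\le1/2$, and put $G_n(v)=n(E_n(v)-v)$. As $|E_n(U_n(y))-y|\le1/n$,
$$H_n(y)=G_n(y)-G_n(U_n(y))+O(1).\tag{13}$$
If $v_-\le v\le v_+$, where $v_\pm$ are neighbors in $N^{-1}\mathbb Z$, then $G_n(v_-)-1\le G_n(v)\le G_n(v_+)+1$. Choose $m$ with $2^{-m-1}<y\le2^{-m}$. By (11), almost surely there is an integer $C_0$ such that, for all large $n$,
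$$|H_n(y)|\le\max_{I\in\mathcal I(N,2^{-m})}n|F_n(I)-F(I)|+O(1).$$
Proposition 3.5 and (12) now give $y^\nu|R_n(y)|=O_{a.s.}(b_n)$ uniformly, since $y^\nu n^{3\eta}=o(n^{1/4})$.

Now let $y<\delta_n$. By Borel–Cantelli, $F(X_i)>i^{-1-\eta}$ for all large $i$. With Proposition 3.3, this shows that eventually
$$n^{-1-\eta}\le U_n(y)\le2\delta_n,\qquad E_n(y)\le2\delta_n1_{\{y\ge n^{-1-\eta}\}}\le2n^{4\eta}y .$$
By (6),
$$h(y)|Q(y)-Q_n(y)|\le C\Big|\int_y^{U_n(y)}(y/v)^\gamma(yv)^{-\eta}\,dv\Big|.$$
If $U_n(y)<y$, this is at most $Cn^{O(\eta)}y$. Otherwise it is at most $Cy^{1/2-2\eta}\delta_n^{1/2}$, because $\gamma\ge1/2$. Therefore
$$y^\nu|R_n(y)|\le Cn^{1/2+O(\eta)}\delta_n^{1+\nu}\le Cn^{-1/2-\nu+O(\eta)}=o(b_n).\qquad\square$$

## 4. Proof of Theorem 2.2

For (i), Proposition 3.3 shows that eventually $\min_{i\le n}F(X_i)\le\delta_n$. At this point $\alpha_n$ jumps by $n^{-1/2}$, while $hq_n$ is continuous. So $\|R_n\|_\nu\ge\frac12n^{-1/2}\delta_n^\nu$, which is of larger order than $b_n$ if $\eta$ is small. We turn to (ii).

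### 4.1. Construction of the process

Let $\varrho=1+2/\alpha$, let $A\ge2$ be a constant, and for large $x$ put
$$L(x)=(\log x)^{-2-A\cos^2(\pi\log\log x/(2\log\varrho))}.$$
Since $xL'(x)/L(x)\to0$, the function $L$ is slowly varying and $x^{-\alpha}L(x)$ eventually decreases. Take $W\ge1$ with $P(W>x)=x^{-\alpha}L(x)$ for large $x$. Let $\epsilon=WZ$, with $Z$ standard normal and independent of $W$. Then (3) holds, and $\mathrm E|\epsilon|^\alpha<\infty$ because $L(x)\le(\log x)^{-2}$.

For $t=\varrho^{2m}$, $m\in\mathbb N$, define
$$x=e^t,\quad y=x^{-\alpha}t^{-2-A},\quad n=\Big\lceil\frac{x^2}{t^4y}\Big\rceil,\quad M=\Big(\frac n{t^3}\Big)^{1/\alpha},\quad c=\frac xM,\quad K=\Big\lfloor\frac{c^{-p}}t\Big\rfloor .$$
Then $y=x^{-\alpha}L(x)$. Also $\log M\sim\varrho t$, so $L(M)=t^{-2+o(1)}$. Consequently,
$$ny\sim x^2t^{-4},\qquad K\sim(x^2t^{A-5})^{p/\alpha}/t=o(ny),\qquad nM^{-\alpha}L(M)\to\infty.\tag{14}$$

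Keep a sequence of large values of $t$, so sparse that each $K$ exceeds the preceding $n$. All limits below are along this sequence. For each retained $t$, set $c_j=c$ for $K\le j<2K$. Set $c_0=1$, and let all other coefficients vanish. Then $\sum c_j^p\le1+\sum1/t<\infty$ and $c_j=O(j^{-1/p})$.

The variable $X_1$ is distributed as $Z\sqrt T$, where $T=\sum c_j^2W_j^2$. Since $\sum(c_j^2)^{p/2}<\infty$ and $p/2<\min(1,\alpha/2)$, Lemma 4.24 of [17] gives $P(T>v)\sim\sum_j c_j^\alpha\,P(W^2>v)$. Multiplication by the independent normal factor preserves such tails up to a constant (Breiman's lemma). So $F(-v)$ and $P(\epsilon\le-v)$ are asymptotic to positive multiples of $v^{-\alpha}L(v)$.

Moreover, $f(v)$ is a completely monotone function of $v^2$. Two applications of the monotone density theorem [3, Section 1.7] give $vf(v)/F(-v)\to\alpha$ and $vf'(v)/f(v)\to-\alpha-1$. Thus $h$ is regularly varying at both endpoints, and the process lies in $\mathcal L(\alpha,p)$.

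Since $\alpha\le4p$, substitution gives, with $C$ independent of $A$,
$$\frac{y^\nu K}{n^{1/2}b_n}\ge x^{\alpha(\nu^*-\nu)}\,t^{A(p/\alpha-1/4-\nu)-C}$$
for large $t$. This tends to infinity if $\nu<\nu^*$. If $\alpha>1$, then $p/\alpha-1/4-\nu^*\ge(p/\alpha)(1-1/\alpha)>0$. In that case we take $A$ so large that it also tends to infinity for $\nu=\nu^*$.

Suppose that $\|R_n\|_\nu=O_P(b_n)$ for one of these $\nu$. By (12) with small $\eta$,
$$\sup\{|H_n(v)|:F(-3x)\le v\le F(-x/2)\}=o_P(K).\tag{15}$$
We shall derive a contradiction.

### 4.2. Planting a large innovation

Let $\tau$ be uniform on $\{1,\dots,\lfloor n/2\rfloor\}$, and let $\zeta$ have the law of $\epsilon$ given $\epsilon\in[-2M,-M]$. Take them independent of each other and of the process. Replace $\epsilon_\tau$ by $\zeta$, and mark the resulting quantities with a tilde.

The likelihood ratio of the new innovation sequence with respect to the old is the number of $i\in[1,n/2]$ with $\epsilon_i\in[-2M,-M]$, divided by its mean. By (14), it tends to $1$ in $L^2$. Hence (15) holds for $\tilde H_n$ too.

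We have $\tilde X_{\tau+j}=X_{\tau+j}+c_j(\zeta-\epsilon_\tau)$. Later blocks of coefficients do not affect the sample, and earlier ones affect $o(K)$ observations. All but $o_P(K)$ of the observations with $K\le j<2K$ move from $(-t/2,t/2)$ into $(c\zeta-t,c\zeta+t]$, where $c\zeta\in[-2x,-x]$.

Put $v_1=F(c\zeta-t)$ and $v_2=F(c\zeta+t)$. These are independent of the original sample, and $n(v_2-v_1)\le Cx/t^3$. Let $\delta=1/100$. With probability tending to one,
$$\begin{aligned}|n(\tilde E_n-E_n)(v)|&\le\delta K&&\text{for }v\le v_1,\\ |n(\tilde E_n-E_n)(v)-K|&\le\delta K&&\text{for }v_2\le v\le F(-t).\end{aligned}\tag{16}$$

If $\alpha=2p$, then $K\sim xt^{(A-7)/2}$, so $n(v_2-v_1)=o(K)$. By (16) and the monotonicity of $E_n$ and $\tilde U_n$,
$$\tilde H_n(v_2)-\tilde H_n(v_1)\ge(1-2\delta)K-2n(v_2-v_1).$$
This contradicts (15).

### 4.3. The case $\alpha>2p$

Put $d=(ny/t)^{1/2}$. Now $K+n(v_2-v_1)=o(d)$. We claim that
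$$P\big(n|E_n(v_1)-v_1|\le d\big)\to0.\tag{17}$$

We use a coupling in the manner of Chatterjee [4], conditionally on $\zeta$. Mark each $i\in\{1,\dots,n\}$ independently with probability $3d/n$. If $i$ is marked and $\epsilon_i>-4x$, redraw $\epsilon_i$ from the law of $\epsilon$ given $\epsilon\le-4x$. The $\chi^2$-distances of the $n$ coordinates add up to at most $Cd^2/(ny)\to0$. So the law of the sequence changes by $o(1)$ in total variation.

Since $c_j\ge0$, no observation increases. If $i$ is marked, $\epsilon_i>-4x$, $X_i>-x$ and $X_i-\epsilon_i\le x$, then $X_i$ moves below $-3x$ and so crosses $Q(v_1)$. There are $(3+o_P(1))d$ such indices. Writing $E_n'$ for the new empirical function, we get
$$P\big(nE_n(v_1)\le nv_1+d\big)\le P\big(nE_n'(v_1)\le nv_1+d\big)+o(1)\le P\big(nE_n(v_1)<nv_1-d\big)+o(1).$$
This proves (17).

Let $v_0=v_1-K/n$. By Markov's inequality, $n(E_n(v_2)-E_n(v_1))=o_P(d)$, and with probability at least $1/3$,
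$$n(E_n(v_1)-E_n(v_0))\le3K/2.\tag{18}$$
So, with probability at least $1/3-o(1)$, both (16) and (18) hold and one of the following two cases occurs.

*Case 1: $E_n(v_1)\ge v_2$.* Then $U_n(v_2)\le v_1$. Put $v'=v_2+\delta K/n$. By (16), $\tilde E_n(u)<v'$ for all $u<U_n(v_2)$, so $\tilde U_n(v')\ge U_n(v_2)$. Also $n\tilde E_n(v')\ge nE_n(v_2)+(1-\delta)K$. Hence
$$\tilde H_n(v')\ge H_n(v_2)+(1-3\delta)K .$$

*Case 2: $E_n(v_2)<v_0$.* Then $U_n(v_0)>v_2$, and by (11) we may assume $U_n(v_0)\le F(-t)$. Put $v'=v_0+(1-\delta)K/n\le v_1$. By (16), $\tilde E_n(U_n(v_0))\ge v'$, so $\tilde U_n(v')\le U_n(v_0)$. Also $n\tilde E_n(v')\le nE_n(v_1)+\delta K$. With (18), this gives
$$\tilde H_n(v')\le H_n(v_0)-(1/2-3\delta)K .$$

Since $K=o(ny)$, the points $v_0,v_2,v'$ lie in the range of (15). Both cases therefore contradict (15). $\square$

## 5. Proof of Theorem 2.3

Write $y=y_n$ and $k=k_n$. With $G_n$ as in Section 3.4, put
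$$T_n=k^{-1/2}G_n(y),\qquad W_n(s)=k^{-1/4}\big(G_n(y+s\sqrt k/n)-G_n(y)\big).$$
We first find the limiting covariances.

Splitting each convolution at $x/2$ and using dominated convergence gives $f(x)\sim\sum_i|c_i|^\beta f_\epsilon(x)$ as $|x|\to\infty$. Fix $i$ with $c_i\ne0$. Given $X_0=x$, the density of the innovations $\epsilon_{-m},\dots,\epsilon_m$ other than $\epsilon_{-i}$ is their product density multiplied by
$$\frac{f_\epsilon\big((x-\sum_{j\ne i}c_j\epsilon_{-j})/c_i\big)}{|c_i|f(x)}\longrightarrow\omega_i:=\frac{|c_i|^\beta}{\sum_j|c_j|^\beta}\qquad(x\to-\infty).$$
The convergence is locally uniform, and $\sum\omega_i=1$. So, in the limit, exactly one innovation is large. It is $\epsilon_{-i}$ with probability $\omega_i$, and the others keep their law. In that event, for $1\le l\le m$,
$$X_l=(c_{i+l}/c_i)X_0+Y_{i,l},$$
where $Y_{i,l}$ is a fixed linear form in the other innovations. It contains $\epsilon_l$, so its limit law is continuous.

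Given $X_0\le Q(y)$, the ratio $X_0/Q(y)$ is asymptotically Pareto with index $\beta$. Thus
$$P\big(X_l\le Q(y)\mid X_0\le Q(y)\big)\to\sum_{i:\,c_ic_{i+l}>0}\omega_i\min(1,c_{i+l}/c_i)^\beta .$$
It follows that $\operatorname{Var}T_n\to\sigma^2$.

Let $\xi_l=n(F(X_l)-y)/\sqrt k$. Bounded ranges of $\xi_l$ correspond to ranges of $X_l$ of length of order $\ell_n=o(|Q(y)|)$. Condition on $\xi_0$ lying in a bounded interval, where it is uniformly distributed. If $c_{i+l}=c_i$ and $\ell_n\to\infty$, then $\xi_l-\xi_0\to0$ in probability. If $c_{i+l}\ne c_i$, or if $\ell_n\to0$, then $|\xi_l|\to\infty$ in probability. Summing over lags, the covariances of $W_n$ converge to those of $\sqrt\vartheta B$, with $B$ a two-sided Brownian motion. Also $\operatorname{Cov}(T_n,W_n(s))=O(k^{-1/4})$.

The summands are $m$-dependent and uniformly small, and their variances have bounded sum. The central limit theorem of [16] therefore gives convergence of the finite-dimensional distributions. Splitting the sample into $m+1$ i.i.d. subsamples writes $W_n$ as a sum of local uniform empirical processes, each with a continuous limit. Hence $(T_n,W_n)$ converges weakly, locally uniformly in $s$, to $(\sigma Z_1,\sqrt\vartheta B)$, with $B$ independent of $Z_1$.

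Finally,
$$nk^{-1/2}\big(E_n(y+s\sqrt k/n)-y\big)=s+T_n+k^{-1/4}W_n(s),$$
so $s_n:=n(U_n(y)-y)/\sqrt k=-T_n+o_P(1)$. By (C1), Taylor's formula and the identity (13),
$$n^{1/2}R_n(y)=k^{1/4}W_n(s_n)+O_P(1).$$
The normalized limit is $\sqrt\vartheta B(-\sigma Z_1)$, which has the stated law. $\square$

## 6. Remarks

**Remark 6.1.** The exponent decides how far into the tail (1) is informative. The natural size of $\alpha_n(y)$ is $\sqrt y$. Up to logarithms, the bound $b_ny^{-\nu}$ is smaller than this when $y\gg n^{-1/(4\nu+2)}$. An exponent $\nu>2$ stops short of $y=n^{-1/10}$. For $\alpha\ge4p$, Theorem 2.1 reaches $y=n^{-1+\eta}$ for every $\eta>0$.

**Remark 6.2.** The limit in Theorem 2.3 has the form found by Kiefer [13] for a fixed quantile of an i.i.d. sample. The factor $\sigma$ reflects the usual clustering of extremes and is continuous in the coefficients. The factor $\vartheta$ counts only exact ties. In Theorem 2.2, ties of growing multiplicity turn this change of constant into a change of rate.

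**Remark 6.3.** We have not decided the endpoint $\nu=\nu^*$ when $\alpha>4p$ or $\alpha\le1$. For $\alpha\ge4p$, the critical exponent is $-1/4$ for every individual process. For $\alpha<4p$, the value $\nu^*$ is critical for the class, and a particular process may do better.
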